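# DECONVOLUTION WITH UNKNOWN NOISE UNDER CONSTRAINT AT A SINGLE POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the estimation of the density $f$ of $X$ from one sample of $Y=X+V$, when the law of the noise $V$ is unknown and is not assumed to be symmetric or parametric. The density is supported on an interval $[0,a]$, is positive at both endpoints, has Sobolev regularity $\beta>1$, and has a known value $f(0)=c$. The noise has exponential moments of large enough order. Suppose that $f$ is identified, and that the Laplace transform of the noise is bounded below by a multiple of $|z|^{-p}$ near the zeros of the transform of $f$. Then an estimator which uses neither $\beta$ nor $p$ reaches the rate $n^{-2\beta/(2\beta+2p+1)}$ of deconvolution with known noise, in squared $\mathbb L^1$ loss, and in squared $\mathbb L^2$ loss if $a$ is known. Identification always holds if the transform of the noise has no zero in a strip and $a$ is known within a factor less than two. For $\beta>2$ and a large class of noises with zeros, the constraint gives identification for almost every exponential tilt of $f$, and this is false without the constraint. Matching lower bounds are proved for known Gamma noise and for known bounded noise of order $p$.

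**Keywords.** Adaptive estimation, blind deconvolution, constrained estimator, minimax rate, zeros of entire functions

**AMS Classification.** 62G05-62G07-62G20

## 1. Introduction

In the convolution model one observes
$$Y_i=X_i+V_i,\qquad i=1,\dots,n,\tag{1.1}$$
where the $X_i$'s are i.i.d. with density $f$, and the $V_i$'s are i.i.d. with law $\mu$ and independent of the $X_i$'s. This model has mostly been studied with $\mu$ known, see Carroll and Hall (1988), Fan (1991) and, for nonnegative variables, Mabon (2017). If $f$ has regularity $\beta$ and the Fourier transform of $\mu$ decays with order $p$, the classical rate is $n^{-2\beta/(2\beta+2p+1)}$. When $\mu$ is unknown, one usually asks for a sample of the noise (Johannes, 2009) or for repeated measurements (Li and Vuong, 1998).

Much less is available without additional data. Butucea and Matias (2005) treat a supersmooth noise known up to its scale. Meister (2007) assumes that $f$ has compact support and that the Fourier transform of $\mu$ is known near zero. Gassiat *et al.* (2022) need no knowledge of the noise, but require a multivariate signal with dependent components and a noise with independent components. The rates in these three works are logarithmic. Delaigle and Hall (2016) deal with one univariate sample and rely on the symmetry of the noise, which excludes nonnegative noise.

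Comte and Dion (2017) bring another type of information into model (1.1), a constraint $f(0)=c$. They show how to impose it on a Laguerre projection estimator. Their noise is known, and the order of their risk bounds is unchanged. This leads to the question addressed here: can one known value of the density stand in for the whole noise distribution?

We give a positive answer for densities which are supported on an interval $[0,a]$, positive at both endpoints, and of Sobolev regularity $\beta>1$. Only bounds on $a$, $\beta$, the Sobolev norm and the endpoint values are used. The noise must have exponential moments, of an order determined by a vertical strip which contains the zeros of the Laplace transform of $f$. Within this setting there are four results.

- **Identification gives the rate.** One estimator is consistent whenever $f$ is identified. If moreover the transform of $\mu$ is bounded below by a multiple of $|z|^{-p}$ near the zeros of the transform of $f$, it reaches the rate $n^{-2\beta/(2\beta+2p+1)}$, with no logarithmic loss and without using $\beta$ or $p$ (Theorem 2.3). The loss is squared $\mathbb L^1$, or squared $\mathbb L^2$ if $a$ is known.
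- **Noise without zeros.** If the transform of $\mu$ does not vanish in the strip, and $a$ is known within a factor less than two, every $f$ is identified. The rate is then uniform over a nonparametric class of noises of order $p$ (Corollary 3.2).
- **Noise with zeros.** Suppose that the regularity is known to exceed $2$, and that the zeros of the noise are sparse or uniformly separated. This covers every bounded noise whose range is smaller than the lower bound on $a$. Then the constraint identifies almost every exponential tilt of $f$ (Theorem 4.1). Without the constraint the statement is false (Proposition 5.2).
- **Optimality.** For Gamma noise and for bounded noise of order $p$, knowing $\mu$ would not improve the rate (Theorem 5.1).

We know of no published result which reaches this rate from one univariate sample over a nonparametric class of noises that need not be symmetric.

The idea is that the complex zeros of the transform of $f$ are also zeros of the transform of $Y_1$, whatever the noise. Separating a convolution through its zeros is classical in the decomposition of probability laws (Linnik and Ostrovskii, 1977) and in imaging (Lane and Bates, 1987). In discrete phase retrieval, one additional value resolves a similar ambiguity for almost all signals (Beinert and Plonka, 2018). We use the interpolation formula for sine-type functions (Levin, 1996). Buterin (2022) shows that such functions depend stably on the full sequence of their zeros. Here only finitely many zeros are visible, they are observed with error, and they are mixed with those of the noise. The main technical result, Theorem 2.2, is a stability inequality for this situation.

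Section 2 presents the estimator and the general bounds. Sections 3 and 4 apply them to noise without and with zeros. Lower bounds are given in Section 5 and concluding remarks in Section 6. Proofs are gathered in Section 7.

## 2. The general procedure

### 2.1. Notations

For a function or a measure $u$ we write $u^*(z)=\int e^{zx}u(dx)$, and $\star$ denotes convolution. The $\mathbb L^2$ and $\mathbb L^1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. For $u$ defined on $[0,1]$, $\|u\|_{H^s}^2$ is the infimum of $(2\pi)^{-1}\int(1+\xi^2)^s|U^*(i\xi)|^2d\xi$ over the extensions $U$ of $u$ to $\mathbb R$.

We fix known constants $0<a_0\le a_1$, $L>1$, $0<\tau_0<\tau$ and $1<\beta_0\le\beta_1$. For a density $f$ on an interval $[0,a_f]$, let $\bar f(x)=a_ff(a_fx)$, $x\in[0,1]$, and let $Z(f)$ be the set of zeros of $f^*$. For $\beta\in[\beta_0,\beta_1]$, the class $\mathcal F_\beta$ consists of the densities such that $a_f\in[a_0,a_1]$ and
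$$\|\bar f\|_{H^\beta}\le L,\qquad \bar f(0)\wedge\bar f(1)\ge 1/L,\qquad \sup_{z\in Z(f)}|\Re z|\le\tau_0.\tag{2.1}$$
We call $f$ *interior* to $\mathcal F_\beta$ if it is positive on $[0,a_f]$ and the three inequalities are strict.

The third condition follows from the other two if $\tau_0$ is large enough in terms of $L$ and $a_0$ (see the proof of Lemma 7.1). It also holds if $|f'|\le\tau_0f$, by an argument of Pólya (1918). Indeed, for $|\sigma|>\tau_0$ the function $\phi(x)=e^{\sigma x}f(x)$ is strictly monotone, so that for $\xi\neq0$,
$$|\xi f^*(\sigma+i\xi)|\ge|\phi(a_f)-\phi(0)|-\Big|\int_0^{a_f}\phi'(x)e^{i\xi x}dx\Big|>0 .$$

Set $\mathcal F=\mathcal F_{\beta_0}$. By the theorems of Rellich and Hurwitz, $\mathcal F$ is compact for the distance $d(f,h)=\|\bar f-\bar h\|_{H^1}+|a_f-a_h|$. Probability laws on $\mathbb R$ carry the weak topology, and $\mathcal P_\tau$ is the set of laws with $\int e^{\tau|x|}\mu(dx)<\infty$. The loss is
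$$\mathcal L(h,f)=\|\bar h-\bar f\|^2+|a_h-a_f|^2 .$$
The elements of $\mathcal F$ have uniformly bounded variation, so $\|h-f\|_1^2\le C\mathcal L(h,f)$. If $a_0=a_1$, then $\mathcal L(h,f)=a_0\|h-f\|^2$.

Finally, $R_T=\{z:|\Re z|<\tau,\ |\Im z|<T\}$, and $\|\cdot\|_{[T]}$ is the norm of $\mathbb L^2(R_T)$ for the area measure.

### 2.2. Estimation method and assumptions

We consider the following assumptions. The noise may be nonnegative or real valued, and need not have a density.

**(A1)** $f\in\mathcal F_\beta$ for some $\beta\in[\beta_0,\beta_1]$, and $f(0)=c$.

**(A2)** $\mathbb E[e^{4\tau|V_1|}]\le M<\infty$.

**(A3)** $|\mu^*(z)|\ge\gamma(|\Im z|)$ whenever $\operatorname{dist}(z,Z(f))<r_0$. Here $0<r_0<\tau-\tau_0$, and $\gamma:\mathbb R^+\to(0,1]$ is continuous and nonincreasing.

The value $c$ is known, whereas $\beta$, $M$, $r_0$ and $\gamma$ are not.

**Definition 2.1.** *A pair $(f,\mu)$ with $f\in\mathcal F$ is* identified *if the relations $h\in\mathcal F$, $h(0)=f(0)$ and $h\star\nu=f\star\mu$, with $\nu$ any probability law, imply $h=f$.*

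For $n\ge3$, set
$$\widehat\Phi(z)=\frac1n\sum_{i=1}^ne^{zY_i},\qquad \widehat{\mathsf v}=\frac1n\sum_{i=1}^ne^{2\tau|Y_i|},\qquad \mathcal T_n=\{2^j\log^2n:\ j\in\mathbb N,\ 1\le 2^j\le n\}.$$
Let $h\in\mathcal F$ and let $\nu$ be a finitely supported probability law. The pair $(h,\nu)$ is *acceptable* if
$$h(0)=c\qquad\text{and}\qquad\|\widehat\Phi-h^*\nu^*\|_{[T]}^2<72\,\tau\,\widehat{\mathsf v}\,\frac Tn\quad\text{for all }T\in\mathcal T_n.\tag{2.2}$$
Let $\widehat\beta$ be the largest point of the grid $\{\beta_0+j/\log n:j\ge0\}\cap[\beta_0,\beta_1]$ for which an acceptable pair with $h\in\mathcal F_{\widehat\beta}$ exists. We define $(\widehat f,\widehat\nu)$ as such a pair. If there is none, $\widehat f$ is a fixed element of $\mathcal F$ with value $c$ at $0$.

The inequalities in (2.2) are strict, so the search can be restricted to fixed countable dense sets, which makes $\widehat f$ measurable. Choosing the most regular function compatible with the data is a known principle, see for instance Davies and Kovac (2001).

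### 2.3. Stability of the factorization

The following result is deterministic.

**Theorem 2.2.** *Let $\mathcal K$ be a compact set of identified pairs, and fix $A>0$ and $r_0$. There exist a neighbourhood $\mathcal U$ of $\mathcal K$ and a constant $C$ with the following property. Let $\beta\in[\beta_0,\beta_1]$, $f,h\in\mathcal F_\beta$ with $h(0)=f(0)$, and $\mu,\nu\in\mathcal P_\tau$. If $(f,\mu)\in\mathcal U$ satisfies **(A3)**, then for every $T\ge1$ the inequality*
$$\|h^*\nu^*-f^*\mu^*\|_{[T]}\le A\,\gamma(T)\,T^{-\beta}\tag{2.3}$$
*implies*
$$\|\bar h-\bar f\|^2+T|a_h-a_f|^2\le C\,T^{-2\beta}.\tag{2.4}$$

Nothing is required of $\nu$ beyond the existence of $\nu^*$ on $R_T$.

### 2.4. Risk bound

**Theorem 2.3.** *(i) Under **(A1)-(A2)**, if $(f,\mu)$ is identified, then $\mathbb E[\mathcal L(\widehat f,f)]\to0$.*

*(ii) Let $\mathcal K$ be a compact set of identified pairs, and fix $M$ and $r_0$. There exist a neighbourhood $\mathcal U$ of $\mathcal K$ and a constant $C$ such that, for all $(f,\mu)\in\mathcal U$ satisfying **(A1)-(A3)** and all $n\ge3$,*
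$$\mathbb E[\mathcal L(\widehat f,f)]\le C\inf_{T\ge1}\Big\{T^{-2\beta}+\frac{T+\log^2n}{n\,\gamma^2(T)}\Big\}.\tag{2.5}$$
*In particular, if $\gamma(T)=b(1+T)^{-p}$ with $p\ge0$, the risk is $O(n^{-2\beta/(2\beta+2p+1)})$.*

The set $\mathcal K$ may be a single pair. Up to the term $\log^2n$, the right-hand side of (2.5) is the usual squared bias/variance compromise of a spectral cut-off estimator with known noise.

A heuristic explains this. The $k$-th zero of $f^*$ has modulus of order $k$, and $(f^*\mu^*)'$ has size $k^{-1-p}$ there. This zero is therefore located with an error $k^{1+p}/\sqrt n$. Moving it by $\varepsilon$ changes $f$ by about $\varepsilon/k$. It thus contributes $k^{2p}/n$ to the risk, as the $k$-th Fourier coefficient does when $\mu$ is known.

## 3. Noise without zeros

**Proposition 3.1.** *Assume that $a_1<2a_0$, that $\mu\in\mathcal P_\tau$, and that $\mu^*$ has no zero in $\{|\Re z|\le\tau_0\}$. If $f,h\in\mathcal F$ and $h\star\nu=f\star\mu$ for some probability law $\nu$, then $h=f$.*

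This applies to every infinitely divisible law in $\mathcal P_\tau$. For $p\ge0$ and $b\in(0,1]$, let $\mathcal G_p$ be the set of laws satisfying **(A2)** and
$$|\mu^*(z)|\ge b(1+|\Im z|)^{-p}\quad\text{for }|\Re z|\le\tau .$$
For suitable $b$ and $M$, it contains the Gamma law with shape $p$ and rate $\theta>4\tau$. It also contains the convolution of this law with any given compound Poisson law having an exponential moment of order $4\tau$.

The set $\mathcal G_p$ is tight, and it is closed by Fatou's lemma and uniform integrability. Theorem 2.3 with $\mathcal K=\mathcal F\times\mathcal G_p$ gives the following result.

**Corollary 3.2.** *If $a_1<2a_0$, then for all $\beta\in[\beta_0,\beta_1]$ and $p\ge0$,*
$$\sup_{\mu\in\mathcal G_p}\ \sup_{f\in\mathcal F_\beta,\ f(0)=c}\mathbb E[\mathcal L(\widehat f,f)]\le C\,n^{-2\beta/(2\beta+2p+1)}.$$

**Remark 3.3.** In the proof of Theorem 2.3 the constraint serves only through Definition 2.1, and Proposition 3.1 does not need it. Corollary 3.2 therefore remains true, over all of $\mathcal F_\beta$, if the constraint is removed from (2.2).

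## 4. Noise with zeros

### 4.1. Identification by the constraint

When $\mu^*$ vanishes, one must decide which zeros of $f^*\mu^*$ belong to $f$. Let $Z(\mu)$ be the set of distinct zeros of $\mu^*$ in $\{|\Re z|\le\tau_0\}$, and let $N_\mu(T)$ count those with $|\Im z|\le T$.

**(A4)** Either (a) $\limsup_{T\to\infty}N_\mu(T)/T<a_0/\pi$, or (b) the distances between distinct points of $Z(\mu)$ are bounded away from zero.

Condition (a) holds for *every* law supported on an interval of length less than $a_0$, whether discrete, singular or absolutely continuous. Indeed, if the support of an integrable function has a convex hull of length $\ell$, its transform has $(\ell/\pi+o(1))R$ zeros of modulus at most $R$ (Titchmarsh, 1926). It suffices to apply this to the convolution of $\mu$ with a short uniform density.

The exponential tilts of $f$ are the densities $f_t(x)=e^{tx}f(x)/f^*(t)$, $t\in\mathbb R$. If $f$ is interior to $\mathcal F_\beta$, so is $f_t$ for small $t$.

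**Theorem 4.1.** *Assume that $\beta_0>2$ and that $\mu\in\mathcal P_\tau$ satisfies **(A4)**. Let $f\in\mathcal F$. Then $(f_t,\mu)$ is identified for Lebesgue almost every $t$ such that $f_t\in\mathcal F$.*

### 4.2. Rate of convergence

We use a version of ordinary smoothness which allows infinitely many zeros.

**(A5)** There are $p\ge0$ and a finite set $\Lambda\subset\mathbb R$ with the following property. For each $\varepsilon>0$ there is $T_\varepsilon$ such that $|z|^p|\mu^*(z)|$ is bounded away from zero on $\{|\Re z|\le\tau,\ \operatorname{dist}(\Re z,\Lambda)\ge\varepsilon,\ |\Im z|\ge T_\varepsilon\}$.

Under **(A2)**, both **(A4)**(b) and **(A5)** hold in the following examples.

1. The noise has a density $g\in C^p(\mathbb R^+)$ with $g^{(j)}(0)=0$ for $j\le p-2$, $g^{(p-1)}(0)\ne0$, and $e^{\tau x}g^{(j)}(x)$ integrable for $j\le p$. Then $(-z)^pg^*(z)\to g^{(p-1)}(0)$ in the strip.
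2. The noise is uniform on an interval of any length, or is a sum of $p$ independent copies of such a variable. Here $\Lambda=\{0\}$.
3. The noise has any lattice distribution. Then $\mu^*$ is periodic and $p=0$.
4. The noise is the sum of a variable of type 1 and an independent variable of type 2 or 3.

**Corollary 4.2.** *Assume that $\beta_0>2$ and that $\mu$ satisfies **(A2)**, **(A4)** and **(A5)**. Let $f\in\mathcal F$. For almost every $t$ such that $f_t\in\mathcal F_\beta$, and with $c=f_t(0)$, there is a neighbourhood $\mathcal V$ of $f_t$ in $\{h\in\mathcal F_\beta:h(0)=c\}$ such that*
$$\sup_{h\in\mathcal V}\mathbb E_{h,\mu}[\mathcal L(\widehat f,h)]\le C\,n^{-2\beta/(2\beta+2p+1)}.$$
*The constant $C$ depends on $f_t$ and $\mu$.*

## 5. Lower bounds

### 5.1. Knowing the noise does not improve the rate

**Theorem 5.1.** *Let $\mu$ be a Gamma law with shape $p>0$, or a law with bounded support such that $|\mu^*(i\xi)|=O(|\xi|^{-p})$, $p\ge0$. Let $f$ be interior to $\mathcal F_\beta$, and let $\mathcal V$ be a neighbourhood of $f$ in $\{h\in\mathcal F_\beta:h(0)=f(0),\ a_h=a_f\}$. Then*
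$$\liminf_{n\to\infty}\ n^{2\beta/(2\beta+2p+1)}\ \inf_{\widetilde f}\ \sup_{h\in\mathcal V}\mathbb E_{h,\mu}\big[\|\widetilde f-h\|_1^2\big]>0,$$
*where the estimators $\widetilde f$ may depend on $\mu$ and $f$.*

The same bound follows for the squared $\mathbb L^2$ loss and for $\mathcal L$. Thus Corollary 3.2 gives the minimax rate as soon as $\mathcal G_p$ contains a Gamma law of shape $p$ and some interior density satisfies the constraint. Corollary 4.2 gives the local minimax rate for uniform noise, among others.

### 5.2. Role of the assumptions

**Proposition 5.2.** *(i) Let $f$ be interior to $\mathcal F$. There is a noise density $g$ on $\mathbb R^+$, satisfying **(A2)**, **(A4)** and **(A5)** with $p=1$, with the following property. For all $t$ near $0$, there are $h\in\mathcal F\setminus\{f_t\}$ with $a_h=a_f$ and a noise density $\tilde g$ of the same type such that $h\star\tilde g=f_t\star g$. For $t=0$ one also has $h(0)=f(0)$.*

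*(ii) Let $g$ be the Gamma density with shape $p\ge1$ and rate $\theta$. Let $f\in H^1[0,a]$ be a density with $f(0)>0$ and $\int_x^af\le Cf(x)$ on $[0,a]$. Assume that $f^*$ has a zero with real part larger than $\theta$; this is always so if $f(a)=0$. Then there are densities $h\ne f$ on $[0,a]$, arbitrarily close to $f$ and with $h(0)=f(0)$, and densities $\tilde g$ on $\mathbb R^+$, such that $h\star\tilde g=f\star g$.*

By (i), neither the constraint nor the exceptional set can be removed from Theorem 4.1. By (ii), one cannot simply drop the positivity at the right endpoint, or the link between the moments of the noise and the zeros of $f^*$.

## 6. Concluding remarks

For smooth densities which are positive at both ends of their support, and under the conditions of Sections 3 and 4, ignorance of the noise does not change the rate of convergence. When the transform of the noise has zeros, the known value at $0$ is what tells them apart from those of the signal.

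Several questions remain open. The estimator is defined by a nonconvex search, and we have not studied its computation. The order $4\tau$ in **(A2)** comes from a deviation inequality, while identification only needs the order $\tau$. Inequality (2.5) also covers supersmooth noise, but we claim no optimality in that case. Finally, densities which vanish at an endpoint might be treated under stronger conditions on the tails of the noise.

## 7. Proofs

Throughout, $C$ denotes a positive constant which may change from line to line. In Sections 7.1 and 7.2, the constants and the terms $o(1)$ are uniform over $\mathcal F$ and over $\beta\in[\beta_0,\beta_1]$, and do not depend on $\gamma$. We fix an integer $q>\beta_1$.

### 7.1. Preliminary lemmas

For $u\in H^1[0,1]$, an integration by parts gives
$$\zeta u^*(\zeta)=u(1)e^\zeta-u(0)-(u')^*(\zeta),\qquad |u^*(\zeta)|\le C\|u\|_{H^1}\,\omega(\zeta),\quad \omega(\zeta):=\frac{1\vee e^{\Re\zeta}}{1+|\zeta|}.\tag{7.1}$$

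**Lemma 7.1.** *Let $f\in\mathcal F$, $a=a_f$ and $\rho_f=a^{-1}\log(f(0)/f(a))$.*

*(i) There is $k_0$, independent of $f$, such that $Z(f)$ consists of simple zeros*
$$z_k=z_k(f)=\rho_f+2\pi ik/a+o(1),\qquad|k|\ge k_0,$$
*each at distance at least $\pi/a_1$ from all other zeros, and of a set $Z_0$ of at most $C$ zeros of modulus at most $C$. All zeros have modulus at least $(\log2)/a_1$.*

*(ii) For each $r>0$, $|f^*(z)|\ge\omega(az)/C_r$ whenever $\operatorname{dist}(z,Z(f))\ge r$.*

*(iii) If $h\in\mathcal F$ and $Z(h)\setminus Z(f)$ is finite, then $J=a_f/a_h$ is an integer and $z_k(h)=z_{Jk}(f)$ for large $|k|$.*

*Proof.* The Riemann-Lebesgue lemma holds uniformly on compact subsets of $\mathbb L^2[0,1]$. Hence, in any fixed vertical strip, (7.1) gives
$$zf^*(z)=f(0)\big(e^{a(z-\rho_f)}-1\big)+o(1),\qquad|\Im z|\to\infty.\tag{7.2}$$
The main term is bounded below outside any fixed neighbourhood of the form $\{\operatorname{dist}(z,\rho_f+2\pi i\mathbb Z/a)<\varepsilon\}$. Rouché's theorem then describes the zeros with large imaginary part. The other zeros lie in a fixed disc, and Jensen's formula bounds their number because $f^*(0)=1$. Also $|f^*(z)-1|\le e^{a_1|z|}-1$. This proves (i).

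For large $|\Re z|$, (ii) follows from (7.1) and the bound $|(\bar f')^*(\zeta)|\le L(1\vee e^{\Re\zeta})|2\Re\zeta|^{-1/2}$. For bounded $\Re z$ and large $|\Im z|$, it follows from (7.2) and (i). For bounded $z$, it follows from the compactness of $\mathcal F$ and Hurwitz's theorem.

For (iii), write $z_k(h)=z_{j(k)}(f)$ for large $|k|$. By (i), $j(k)=Jk+o(1)$. So $J$ is the limit of the integers $j(k+1)-j(k)$, and $j(k)=Jk$ eventually. $\square$

**Lemma 7.2.** *Let $(\zeta_k)$ lie in a fixed vertical strip, with mutual distances bounded below. Then $\sum_k|w^*(\zeta_k)|^2\le C\|w\|^2$ for $w\in\mathbb L^2[0,1]$. If moreover $\Re\zeta_k\le\tau_0$, then for finite sums*
$$\int_{\mathbb R}\Big|\sum_k\frac{\alpha_k}{\tau+i\xi-\zeta_k}\Big|^2d\xi\le C\sum_k|\alpha_k|^2 .$$

*Proof.* Bound $|w^*(\zeta_k)|^2$ by its mean over a disc, the discs being disjoint, and apply Plancherel's formula on vertical lines. This gives the first inequality. By duality and translation,
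$$\int_j^{j+1}\Big|\sum_k\alpha_ke^{\zeta_kx}\Big|^2dx\le Ce^{2\tau_0j}\sum_k|\alpha_k|^2,\qquad j\ge0 .$$
The integral in the statement equals $2\pi\int_0^\infty e^{-2\tau x}|\sum_k\alpha_ke^{\zeta_kx}|^2dx$, and it remains to sum over $j$. $\square$

**Lemma 7.3.** *Let $\|u\|_{H^\beta}\le2L$ and $m\ge1$. There are polynomials $P_0,P_1$ of degree less than $q$, and $w_1,w_2\in\mathbb L^2[0,1]$ with $\|w_1\|+\|w_2\|\le Cm^{-\beta}$, such that*
$$u^*(\zeta)=\frac{e^\zeta P_1(1/\zeta)-P_0(1/\zeta)}\zeta+R_u(\zeta),\qquad R_u(\zeta)=w_1^*(\zeta)+(m/\zeta)^qw_2^*(\zeta).$$
*Moreover $|P_x(1/\zeta)-u(x)|\le Cm^{-1/2}$ for $x\in\{0,1\}$ and $|\zeta|\ge m$.*

*Proof.* Let $U$ be an extension of $u$ with $H^\beta(\mathbb R)$ norm at most $3L$. Let $U_m$ be obtained by restricting its Fourier transform to $[-m,m]$. Then $\|U-U_m\|\le Cm^{-\beta}$ and $\|U_m^{(q)}\|\le Cm^{q-\beta}$. Integrating $\int_0^1U_m(x)e^{\zeta x}dx$ by parts $q$ times gives the formula, with
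$$P_x(y)=\sum_{j<q}(-y)^jU_m^{(j)}(x),\qquad w_1=U-U_m,\qquad w_2=(-m)^{-q}U_m^{(q)},$$
the last two functions being restricted to $[0,1]$. As $\beta\ge1$, Fourier inversion and the Cauchy-Schwarz inequality give $\|U-U_m\|_\infty\le Cm^{-1/2}$ and $\|U_m^{(j)}\|_\infty\le Cm^{j-1/2}$ for $1\le j<q$. This proves the last assertion. $\square$

### 7.2. Proof of Theorem 2.2

Write $\Delta=h^*\nu^*-f^*\mu^*$. We first prove a local version, which does not use identification.

**Lemma 7.4.** *Given $A$ and $r_0$, there are $\eta>0$, $T_1\ge1$ and $C_1$ with the following property. Let $f,h\in\mathcal F_\beta$ and $\mu,\nu\in\mathcal P_\tau$, and assume **(A3)**. If $T\ge T_1$, $d(f,h)\le\eta$, $T|a_h-a_f|\le\eta$ and (2.3) holds, then (2.4) holds with $C=C_1$.*

*Proof.* We take $\eta$ small and $T_1$ large along the proof. The constants $C$ do not depend on these choices. Set
$$a=a_f,\qquad\delta=a_h/a-1,\qquad u=\bar h-\bar f,\qquad\zeta_k=az_k(f),\qquad m=\lfloor a_0T/(8\pi)\rfloor .$$
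We have $f^*(z)=\bar f^*(az)$ and $h^*(z)=\bar h^*((1+\delta)az)$. Differentiating in $\delta$ and applying (7.1) to $x\bar h(x)$, we get
$$h^*(z)-f^*(z)=u^*(az)+I(az),\qquad I(\zeta)=\int_0^\delta\frac{\bar h(1)e^{(1+s)\zeta}-((x\bar h)')^*((1+s)\zeta)}{1+s}\,ds.\tag{7.3}$$
In particular $|I(az)|\le C|\delta|$ for $|\Re z|\le\tau$.

Fix $r>0$ with $2r<r_0\wedge((\log2)/a_1)$. Let $\Omega_0$ be the union of the open discs of radius $r$ centred on $Z_0$. Let $\Omega$ be the union of $\Omega_0$ and of the discs of radius $r$ centred at $z_k$, $k_0\le|k|\le2m$. These last discs are disjoint from each other and from $\Omega_0$. The points of $\partial\Omega$ are at distance $r$ from $Z(f)$. The $r$-neighbourhood of $\Omega$ is contained in $R_T$ and does not contain $0$.

**Step 1: elimination of the noise.** The mean value inequality, (2.3) and **(A3)** give $|\Delta/\mu^*|\le CT^{-\beta}$ on the closure of $\Omega$. The function $G=\nu^*/\mu^*$ is holomorphic near this closure, and
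$$Gh^*=f^*+\Delta/\mu^*.\tag{7.4}$$
On $\partial\Omega$, Lemma 7.1(ii), (7.1) and (7.3) give
$$\Big|\frac{h^*}{f^*}-1\Big|\le C\big(\|u\|_{H^1}+T|\delta|\big)\le C\eta,\qquad\Big|\frac\Delta{f^*\mu^*}\Big|\le CT^{1-\beta_0}.$$
Therefore $|G-1|\le1/2$ on $\partial\Omega$, and then in $\Omega$ by the maximum principle.

At $z_k$, (7.4) now gives $|h^*(z_k)|\le2|\Delta(z_k)|/\gamma(T)$. The mean value inequality on disjoint discs yields
$$\sum_{k_0\le|k|\le2m}|h^*(z_k)|^2\le C\,\frac{\|\Delta\|_{[T]}^2}{\gamma^2(T)}\le CT^{-2\beta}.\tag{7.5}$$
Since $|f^*|\ge1/C$ on $\partial\Omega_0$, (7.4) also gives
$$\big|h^*/f^*-1/G\big|\le CT^{-\beta}\quad\text{on }\partial\Omega_0.\tag{7.6}$$

**Step 2: extrapolation to the remaining zeros.** We prove that
$$T\delta^2+\sum_{|k|\ge k_0}|u^*(\zeta_k)|^2\le CT^{-2\beta}.\tag{7.7}$$
Regularity alone does not bound the tail of this series, because $u$ and its derivatives need not vanish at the endpoints. We show that the endpoint terms form a polynomial in $1/\zeta_k$ of bounded degree, which (7.5) controls.

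Apply Lemma 7.3 to $\bar f$, with polynomials $P_0,P_1$, and to $u$, with polynomials $Q_0,Q_1$. For $|k|\ge m$ we have $|\zeta_k|\ge m$. Evaluated at $1/\zeta_k$, the four polynomials are bounded, and $P_1=\bar f(1)+o(1)$ is bounded away from zero. Using $\bar f^*(\zeta_k)=0$ to eliminate $e^{\zeta_k}$, we find
$$P_1u^*(\zeta_k)=\frac{P_0Q_1-P_1Q_0}{\zeta_k}+e_k=\sum_{j=1}^{2q-1}\alpha_j\Big(\frac m{\zeta_k}\Big)^j+e_k,\tag{7.8}$$
where the $\alpha_j$ do not depend on $k$, and $e_k=P_1R_u(\zeta_k)-Q_1R_{\bar f}(\zeta_k)$. By Lemma 7.2, $\sum_{|k|\ge m}|e_k|^2\le CT^{-2\beta}$.

For $m\le k\le2m$, we have $e^{\zeta_k}=\bar f(0)/\bar f(1)+o(1)$ and $|\delta\zeta_k|\le C\eta$. Formula (7.3) and the uniform Riemann-Lebesgue lemma give
$$P_1I(\zeta_k)=\alpha_0(1+\varepsilon_k),\qquad\alpha_0:=\delta\,\bar h(1)\bar f(0),\qquad|\varepsilon_k|\le C\eta+o(1).$$
Adding this to (7.8), we obtain
$$\sum_{j=0}^{2q-1}\alpha_j\Big(\frac m{\zeta_k}\Big)^j=P_1h^*(z_k)-e_k-\alpha_0\varepsilon_k,\qquad m\le k\le2m .$$

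Consider the Gram matrix of the vectors $m^{-1/2}((m/\zeta_k)^j)_{m\le k\le2m}$, $0\le j<2q$. Since $\zeta_k=2\pi ik+O(1)$, it converges as $m\to\infty$ to the Gram matrix of the functions $(2\pi ix)^{-j}$ in $\mathbb L^2[1,2]$, which is positive definite. With (7.5), this gives
$$m\sum_{j=0}^{2q-1}|\alpha_j|^2\le CT^{-2\beta}+Cm|\alpha_0|^2\max_k|\varepsilon_k|^2 .$$
For $\eta$ small and $T_1$ large, the last term is absorbed by the left-hand side. Hence $m\sum_j|\alpha_j|^2\le CT^{-2\beta}$, and in particular $T\delta^2\le CT^{-2\beta}$.

For $j\ge1$ we have $\sum_{|k|\ge m}|m/\zeta_k|^{2j}\le Cm$. So (7.8) gives $\sum_{|k|\ge m}|u^*(\zeta_k)|^2\le CT^{-2\beta}$. For $k_0\le|k|<m$ we use $|u^*(\zeta_k)|\le|h^*(z_k)|+C|\delta|$ and (7.5). This proves (7.7).

**Step 3: interpolation.** Let $\Psi(z)=u^*(az)/(zf^*(z))$. Since $u^*(0)=0$, all poles of $\Psi$ belong to $Z(f)$. By (7.1) and Lemma 7.1, $\Psi=O(1/N)$ on the boundary of the square centred at $0$ with half side $(2N+1)\pi/a$. The residue theorem on these squares gives, for $\Re z=\tau$,
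$$\Psi(z)=\frac1{2\pi i}\int_{\partial\Omega_0}\frac{\Psi(w)}{z-w}\,dw+\lim_{N\to\infty}\sum_{k_0\le|k|\le N}\frac{u^*(\zeta_k)}{z_k\,(f^*)'(z_k)}\,\frac1{z-z_k}.\tag{7.9}$$

By (7.3), (7.6) and (7.7), $w\Psi(w)=1/G(w)-1+O(T^{-\beta})$ on $\partial\Omega_0$. The function $w\mapsto(1/G(w)-1)/(w(z-w))$ is holomorphic near the closure of $\Omega_0$, so its integral vanishes. The length of $\partial\Omega_0$ is bounded. Thus the first term of (7.9) has modulus at most $CT^{-\beta}/|z|$, even if $Z_0$ contains multiple zeros.

The minimum principle for $f^*(z)/(z-z_k)$ on the disc of radius $r$, with Lemma 7.1(ii), gives $|z_k(f^*)'(z_k)|\ge1/C$. Lemma 7.2, Fatou's lemma and (7.7) then bound the second term, and
$$\int_{\mathbb R}|\Psi(\tau+i\xi)|^2d\xi\le CT^{-2\beta}.$$
Finally $|zf^*(z)|\le C$ on this line, so Plancherel's formula yields
$$\|u\|^2\le\frac a{2\pi}\int_{\mathbb R}|u^*(a\tau+ia\xi)|^2d\xi\le CT^{-2\beta}.$$
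Together with (7.7), this is (2.4). $\square$

Identification enters through the next lemma.

**Lemma 7.5.** *Let $\mathcal K$ be a compact set of identified pairs and let $\varepsilon>0$. There are a neighbourhood $\mathcal U$ of $\mathcal K$ and $T_0\ge1$ with the following property. If $(f,\mu)\in\mathcal U$, $h\in\mathcal F$, $h(0)=f(0)$, $\mu,\nu\in\mathcal P_\tau$ and $\|\Delta\|_{[T_0]}\le1/T_0$, then $d(f,h)\le\varepsilon$.*

*Proof.* Otherwise, by compactness, there are sequences with $(f_j,\mu_j)\to(f,\mu)\in\mathcal K$, $h_j\to h\in\mathcal F$, $h\ne f$, $h(0)=f(0)$ and $\|h_j^*\nu_j^*-f_j^*\mu_j^*\|_{[j]}\le1/j$. By the mean value inequality, the characteristic function of $h_j\star\nu_j$ converges pointwise to that of $f\star\mu$. The sequence $h_j\star\nu_j$ is thus tight. So is $\nu_j$, since the $h_j$ are supported in $[0,a_1]$. Any limit point $\nu$ satisfies $h\star\nu=f\star\mu$, which contradicts identification. $\square$

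We now conclude. Fix $T_2>T_1\vee(C_1/\eta^2)$ and apply Lemma 7.5 with $\varepsilon=\eta/T_2$. For $T$ in a bounded range, (2.4) is trivial. For $T\ge\max(T_2,T_0,AT_0)$, (2.3) implies $\|\Delta\|_{[T_0]}\le1/T_0$, so that $d(f,h)\le\eta/T_2$.

It remains to check that $T|a_h-a_f|\le\eta$. If not, $T'=\eta/|a_h-a_f|$ belongs to $[T_2,T)$. Inequality (2.3) also holds at $T'$, by monotonicity. Lemma 7.4 at $T'$ gives
$$\eta^2=T'^2|a_h-a_f|^2\le C_1T'^{\,1-2\beta}\le C_1/T_2<\eta^2,$$
a contradiction. So Lemma 7.4 applies at $T$. $\square$

### 7.3. Proof of Theorem 2.3

Let $\Phi=f^*\mu^*$ and $\mathsf v=\mathbb E[e^{2\tau|Y_1|}]\ge1$. Consider the centred variables $W_i:z\mapsto e^{zY_i}-\Phi(z)$ in $\mathbb L^2(R_T)$, seen as a real Hilbert space. The area of $R_T$ is $4\tau T$, so
$$\mathbb E\Big\|\sum_{i=1}^nW_i\Big\|_{[T]}\le x:=\sqrt{4\tau T\mathsf vn},\qquad\mathbb E\|W_1\|_{[T]}^4\le CT^2 .$$

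The density of $Y_1$ satisfies $f_Y(y)\le\|f\|_\infty\,\mu([y-a_1,y])\le Ce^{-2\tau|y|}$. For $\|\phi\|_{[T]}\le1$, the Cauchy-Schwarz inequality and Plancherel's formula give
$$\mathbb E\Big|\iint_{R_T}\phi(z)e^{zY_1}\Big|^2\le2\tau\int_{-\tau}^\tau\int_{\mathbb R}e^{2\sigma y}f_Y(y)\Big|\int_{-T}^T\phi(\sigma+i\xi)e^{i\xi y}d\xi\Big|^2dy\,d\sigma\le C .$$
Theorem A.1 then yields, for $T\ge\log^2n$,
$$\mathbb P\Big(\|\widehat\Phi-\Phi\|_{[T]}^2\ge36\,\tau\mathsf v\,T/n\Big)\le e^{-T/C}+C/n\le C/n .$$
Chebyshev's inequality and **(A2)** give $\mathbb P(|\widehat{\mathsf v}-\mathsf v|>\mathsf v/2)\le C/n$. Let $\Xi_n$ be the event on which $|\widehat{\mathsf v}-\mathsf v|\le\mathsf v/2$ and $\|\widehat\Phi-\Phi\|_{[T]}^2<36\tau\mathsf vT/n$ for all $T\in\mathcal T_n$. Then $\mathbb P(\Xi_n^c)\le C(\log n)/n$.

By truncating and rounding $V_1$, we can approximate $\mu^*$ uniformly on each $R_T$ by transforms of finitely supported laws. On $\Xi_n$ there is therefore an acceptable pair with $h=f$. Let $\beta'$ be the largest grid point not exceeding $\beta$. On $\Xi_n$ we get $\widehat\beta\ge\beta'$, so both $f$ and $\widehat f$ belong to $\mathcal F_{\beta'}$. The triangle inequality, applied at the smallest element of $\mathcal T_n$ not less than $T$, gives
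$$\|\widehat f^*\widehat\nu^*-f^*\mu^*\|_{[T]}^2\le A^2\,\frac{T+\log^2n}n,\qquad1\le T\le n/2,\tag{7.10}$$
where $A$ depends only on $M$, $\tau$ and $a_1$. As $\mathcal L$ is bounded on $\mathcal F\times\mathcal F$, part (i) follows from (7.10) and Lemma 7.5.

For (ii), let $v_n(T)=(T+\log^2n)/(n\gamma^2(T))$. If $v_n(1)\ge1$, the bound is trivial. Otherwise let $T_n>1$ solve $v_n(T)=T^{-2\beta}$. By monotonicity, the infimum in (2.5) is at least $T_n^{-2\beta}$. Since $\gamma\le1$, we also have $T_n\le n^{1/3}$ and $T_n^{-2\beta}\ge(\log^2n)/n$.

On $\Xi_n$, (7.10) implies (2.3) at $T_n$ with exponent $\beta'$. Theorem 2.2 and $\beta-\beta'\le1/\log n$ give
$$\mathcal L(\widehat f,f)\le CT_n^{-2\beta'}\le CT_n^{-2\beta}.$$
The complement of $\Xi_n$ contributes at most $C(\log n)/n\le CT_n^{-2\beta}$. This proves (2.5). The rate follows by taking $T=n^{1/(2\beta+2p+1)}$. $\square$

### 7.4. Proof of Proposition 3.1

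As $f$ and $h$ have bounded support, $\nu\in\mathcal P_\tau$ and $h^*\nu^*=f^*\mu^*$ on $\{|\Re z|<\tau\}$. The function $\mu^*$ does not vanish on $Z(h)$, so $f^*/h^*$ is entire. By Lemma 7.1(iii), $a_f/a_h$ is an integer, and it equals $1$ because $a_1<2a_0$.

By (7.1) and Lemma 7.1(ii), $f^*/h^*$ is bounded outside the $r$-neighbourhood of $Z(h)$. For small $r$ this neighbourhood has bounded components, so $f^*/h^*$ is bounded everywhere by the maximum principle. It is thus equal to its value $1$ at $0$. $\square$

### 7.5. Proof of Theorem 4.1

**Step 1: the exceptional set.** Let $s=(\beta_0-2)\wedge1$. We claim that for every $h\in\mathcal F$,
$$\Re z_k(h)=\rho_h+O(|k|^{-1-s}).\tag{7.11}$$
Indeed $\bar h''\in H^s$. Split it at frequency $|\zeta|$ as in the proof of Lemma 7.3. The high frequency part has $\mathbb L^2$ norm $O(|\zeta|^{-s})$, and the other part has $H^1$ norm $O(|\zeta|^{1-s})$. By (7.1), $(\bar h'')^*(\zeta)=O(|\zeta|^{-s})$ in vertical strips. Two integrations by parts then give, at $\zeta=a_hz_k(h)$,
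$$e^\zeta\big(\bar h(1)-\bar h'(1)/\zeta\big)=\bar h(0)-\bar h'(0)/\zeta+O(|\zeta|^{-1-s}).$$
The coefficients are real and $\Re(1/\zeta)=O(|\zeta|^{-2})$. Taking moduli proves (7.11).

Under **(A4)**, $N_\mu(T)=O(T)$, so $\sum_{w\in Z(\mu)}|w|^{-1-s/2}<\infty$. By the Borel-Cantelli lemma, the set
$$\mathcal E=\{\rho\in\mathbb R:\ |\Re w-\rho|\le|w|^{-1-s/2}\text{ for infinitely many }w\in Z(\mu)\}$$
has Lebesgue measure zero. By (7.11), $Z(h)\cap Z(\mu)$ is finite whenever $h\in\mathcal F$ and $\rho_h\notin\mathcal E$.

We have $f_t^*(z)=f^*(z+t)/f^*(t)$, so $Z(f_t)=Z(f)-t$ and $\rho_{f_t}=\rho_f-t$. Call $t$ *bad* if $f_t\in\mathcal F$, $\rho_f-t\notin\mathcal E$ and $(f_t,\mu)$ is not identified. It suffices to show that the bad values are countable.

**Step 2: countably many patterns.** Let $t$ be bad. Take $h\in\mathcal F\setminus\{f_t\}$ and $\nu$ with $h(0)=f_t(0)$ and $h\star\nu=f_t\star\mu$. As in Section 7.4, $h^*\nu^*=f_t^*\mu^*$ in the strip. Let $\mathsf W$ be the multiset of the zeros of $h^*$ which belong to $Z(\mu)$. The other zeros of $h^*$ form a multiset $\mathsf A-t$, where the points of $\mathsf A$ belong to $Z(f)$. We show that the pattern $(\mathsf A,\mathsf W)$ lies in a countable collection which does not depend on $t$.

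*Case 1: $\rho_h=\rho_f-t$.* Then $\mathsf W$ is finite by Step 1. By Lemma 7.1(iii), $\mathsf A$ differs by finitely many points from $\{z_{Jk}(f)\}_{|k|\ge k_0}$ for some integer $J$. There are countably many such patterns.

*Case 2: $\rho_h\ne\rho_f-t$.* Then $Z(h)\cap Z(f_t)$ is finite. So $\mathsf A$ is finite and $z_k(h)\in Z(\mu)$ for large $|k|$. This forces $\liminf N_\mu(T)/T\ge a_0/\pi$, which is excluded under **(A4)**(a).

Under **(A4)**(b), let $\kappa>0$ bound from below the distances within $Z(\mu)$. For $K\ge1$, let $\Theta_K$ be the set of $(\rho,\lambda)\in\mathbb R^2$ such that $\operatorname{dist}(\rho+i\lambda k,Z(\mu))$ is less than $\kappa/8$ for all $k\ge K$ and tends to $0$. Suppose that two distinct points $(\rho,\lambda)$ and $(\rho',\lambda')$ of $\Theta_K$ are within $\kappa/(8K)$ of each other.

- If $\lambda\ne\lambda'$, some $k\ge K$ has $|\rho-\rho'+i(\lambda-\lambda')k|\in[\kappa/4,\kappa/2]$. The two corresponding zeros are distinct and less than $\kappa$ apart.
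- If $\lambda=\lambda'$, the distance between the two corresponding zeros tends to $|\rho-\rho'|\in(0,\kappa)$.

Both are impossible, so $\Theta_K$ is countable. The pair $(\rho_h,2\pi/a_h)$ belongs to $\bigcup_K\Theta_K$, and it determines $z_k(h)$ for large $|k|$. There are again countably many patterns.

**Step 3: use of the constraint.** The constraint reads
$$1/h(0)=f^*(t)/f(0).\tag{7.12}$$
We show that each pattern arises from countably many bad $t$ only. We use two facts. First, $h^*(x)\sim h(0)/|x|$ as $x\to-\infty$. Second, two entire functions of order at most one which have the same zeros and are equivalent as $x\to-\infty$ are equal, by Hadamard's factorization theorem.

In Case 1, set
$$Q(z)=\prod_{w\in\mathsf W}(z-w),\qquad B(z)=\frac{h^*(z-t)}{h(0)\,Q(z-t)}.$$
The function $B$ is entire of order at most one, its zeros are $\mathsf A$, and $B(x)\sim1/(|x|Q(x))$. So $B$ depends on the pattern only. Since $h^*(0)=1$, (7.12) becomes
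$$Q(0)B(t)=f^*(t)/f(0).$$
If this held for uncountably many $t$, it would hold identically. The behaviour at $-\infty$ would then give $Q\equiv1$, whence $h^*(z)=h(0)f^*(z+t)/f(0)=f_t^*(z)$. This contradicts $h\ne f_t$.

In Case 2, set
$$P(z)=\prod_{\alpha\in\mathsf A}(z-\alpha),\qquad B(z)=\frac{h^*(z)}{h(0)\,P(z+t)}.$$
The zeros of $B$ are $\mathsf W$ and $B(x)\sim1/(|x|P(x))$, so $B$ again depends on the pattern only. Now (7.12) becomes $B(0)P(t)=f^*(t)/f(0)$. This equation has countably many solutions, as $f^*$ is not a polynomial. $\square$

### 7.6. Proof of Corollary 4.2

Discard the null set of Theorem 4.1, and the countably many $t$ for which $\rho_f-t\in\Lambda$ or $Z(f_t)$ meets $Z(\mu)$. For any other $t$, **(A5)** gives $|\mu^*(z)|\ge b(1+|\Im z|)^{-p}$ on a set $\{|\Re z-\rho_{f_t}|\le\varepsilon,\ |\Im z|\ge T_\varepsilon\}$.

By Lemma 7.1(i), there is $T'$ such that, for all $h$ near $f_t$, the zeros of $h^*$ with $|\Im z|\ge T'$ lie in this set together with their $\varepsilon/2$-neighbourhoods. By Hurwitz's theorem, the other zeros of $h^*$ are close to finitely many zeros of $f_t^*$, near which $\mu^*$ does not vanish. After decreasing $b$, **(A3)** therefore holds with the same $r_0$ and $\gamma(T)=b(1+T)^{-p}$ for all $h$ near $f_t$. Apply Theorem 2.3(ii) with $\mathcal K=\{(f_t,\mu)\}$. $\square$

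### 7.7. Proof of Theorem 5.1

We follow the usual hypercube method. Let $a=a_f$. Take $\sigma=3\theta/4$ for the Gamma law with rate $\theta$, and $\sigma=0$ for bounded noise. In both cases,
$$|\mu^*(\sigma+i\xi)|\le C(1+|\xi|)^{-p},\qquad\mu([x-a/4,x+a/4])\ge e^{-2\sigma x}/C\quad\text{for }x\in\operatorname{supp}\mu .$$
For bounded noise, the second inequality follows from the compactness of the support.

Let $\psi\in C_c^\infty(0,1)$ be nonzero, with vanishing moments of orders $0,\dots,\lceil p\rceil$. Then $|\psi^*(\zeta)|\le C|\zeta|^p/(1+|\zeta|)$ in vertical strips. Let $m=\lceil n^{1/(2\beta+2p+1)}\rceil$. For the integers $j$ such that $[j/m,(j+1)/m]\subset[a/4,3a/4]$, set
$$\psi_j(x)=\varepsilon m^{-\beta}\psi(mx-j),\qquad h_\vartheta=f+\sum_j\vartheta_j\psi_j,\quad\vartheta_j\in\{0,1\}.$$

The $H^s$ norm of the perturbation is at most $C\varepsilon m^{s-\beta}$ for $s=0$ and $s=q$, hence for $0\le s\le q$ by interpolation. For small $\varepsilon$, (7.1) and Lemma 7.1(ii) give $|h_\vartheta^*-f^*|<|f^*|$ on $\{|\Re z|\ge\tau_0\}$. So $h_\vartheta\in\mathcal V$ and $h_\vartheta\ge f/2$.

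If $\psi_j\star\mu(y)\ne0$, some $x\in\operatorname{supp}\mu$ has $y-x\in[a/4,3a/4]$. Then $h_\vartheta\star\mu(y)\ge\mu([y-a,y])/C\ge e^{-2\sigma y}/C$. For two vertices which differ only at $j$, the $\chi^2$ divergence between the laws of $Y_1$ is therefore at most
$$C\int(\psi_j\star\mu)^2(y)\,e^{2\sigma y}dy\le C\int\frac{|\psi_j^*(\sigma+i\xi)|^2}{(1+|\xi|)^{2p}}\,d\xi\le C\varepsilon^2m^{-2\beta-2p-1}\le\frac{C\varepsilon^2}n .$$
Here we used $|\psi_j^*(z)|\le C\varepsilon m^{-\beta-1}|\psi^*(z/m)|$ for $\Re z=\sigma$.

The number of indices is of order $m$, the $\psi_j$ have disjoint supports, and $\|\psi_j\|_1=\varepsilon m^{-\beta-1}\|\psi\|_1$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the maximal $\mathbb L^1$ risk from below by a multiple of $m^{-\beta}$. Jensen's inequality ends the proof. $\square$

### 7.8. Proof of Proposition 5.2

We first show how to move a pair of zeros. Let $E_w(z)=(1-z/w)(1-z/\overline w)$. Let $z_0$ be a zero of $f^*$, necessarily not real. For $w$ near $z_0$,
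$$\frac{E_w(z)}{E_{z_0}(z)}=\frac{|z_0|^2}{|w|^2}+\frac\alpha{z-z_0}+\frac{\overline\alpha}{z-\overline{z_0}},\qquad\alpha=O(|w-z_0|).$$
The function $k(x)=\int_x^ae^{z_0(y-x)}f(y)dy$ on $[0,a]$ satisfies $k^*(z)=f^*(z)/(z-z_0)$ and $k(0)=k(a)=0$. Hence the function
$$h=\frac{|z_0|^2}{|w|^2}f+2\Re(\alpha k)\qquad\text{satisfies}\qquad h^*=f^*\frac{E_w}{E_{z_0}},\quad h(0)=\frac{|z_0|^2}{|w|^2}f(0).\tag{7.13}$$
In both parts of the proposition $|k|\le Cf$, so $h$ is a density for $w$ close to $z_0$.

(i) Fix $\theta>4\tau$. For $|\Im w|>|\Re w-\theta|$, the function
$$g_w(x)=\frac{\theta^3e^{-\theta x}}{2|w|^2}\Big(|w-\theta|^2x^2+4(\Re w-\theta)x+2\Big),\qquad x\ge0,$$
is positive, and $g_w^*(z)=E_w(z)(1-z/\theta)^{-3}$. It is thus a density satisfying **(A2)**, **(A4)** and **(A5)** with $p=1$.

Choose $z_0\in Z(f)$ with $\Im z_0>\theta+\tau$. Then choose $w$ close to $z_0$ with $|w|=|z_0|$ and $\Im w\ne\Im z_0$, and set $g=g_w$. For $t$ near $0$, apply (7.13) to $f_t$, moving its zero $z_0-t$ to $w$. The resulting $h$ differs from $f_t$. It belongs to $\mathcal F$, because $f$ is interior and $\|\bar h-\bar f\|_{H^{\beta_0}}=O(|t|+|w-z_0|)$. Comparing transforms gives $h\star g_{z_0-t}=f_t\star g_w$. For $t=0$, (7.13) gives $h(0)=f(0)$.

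(ii) Let $z_0$ be a zero with $\Re z_0>\theta$. Take $w\ne z_0$ close to $z_0$ with $|w|=|z_0|$, and define $h$ by (7.13). By partial fractions, $E_{z_0}/E_w=1+\ell^*$, where $\ell(x)=2\Re(\alpha'e^{-wx})\mathbb 1_{x\ge0}$ and $\alpha'=O(|w-z_0|)$.

Since $p\ge1$, we have $g(x-y)\le e^{\theta y}g(x)$ for $0\le y\le x$. Hence $|g\star\ell|\le2|\alpha'|\,g/(\Re w-\theta)$. So $\tilde g=g+g\star\ell$ is a density for $w$ close to $z_0$, and $h\star\tilde g=f\star g$.

Finally, suppose that $f(a)=0$. By (7.1), $zf^*(z)\to-f(0)$ as $|z|\to\infty$ in $\{\Re z\le\theta\}$, so this half-plane contains finitely many zeros. But $f^*$ has infinitely many zeros. Otherwise it would be a polynomial times an exponential, and could not tend to $0$ at both ends of the imaginary axis. $\square$

## Appendix A. A Fuk-Nagaev inequality

The following is a particular case of the Fuk-Nagaev inequality of Einmahl and Li (2008, Section 3).

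**Theorem A.1.** *Let $W_1,\dots,W_n$ be i.i.d. centred random variables in a real separable Banach space, with $\mathbb E\|W_1\|^4<\infty$. Let $\lambda$ be the supremum of $\mathbb E[\phi^2(W_1)]$ over the unit ball of the dual space. There is a numerical constant $C$ such that, for all $x>0$,*
$$\mathbb P\Big(\Big\|\sum_{i=1}^nW_i\Big\|\ge2\,\mathbb E\Big\|\sum_{i=1}^nW_i\Big\|+x\Big)\le\exp\Big(-\frac{x^2}{3n\lambda}\Big)+\frac{Cn\,\mathbb E\|W_1\|^4}{x^4}.$$
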